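\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[comma,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{hyp}{Hypothesis}[section]
\numberwithin{equation}{section}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title[Studentized martingales with L\'evy compensators]
{Sharp tails for studentized martingales with L\'evy compensators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n$ be square integrable martingales started at $0$ whose predictable compensators converge in law, in the $\cJ_1$-topology, to a subordinator that is almost surely positive at time $1$. The studentized value $M_n(1)/\langle M_n\rangle_1^{1/2}$ need not be asymptotically normal. We show that it is tight, and we find its largest possible limiting tail beyond $\pm z$ as $z\to\infty$. This tail is asymptotic to $z^{-2}\log\log z$ in general, and to $2z^2(\log z)^2$ times the normal tail for sub-Gaussian martingales. In both cases the gamma process is asymptotically the worst subordinator. When the increments of the limit are independent but need not be stationary, the answers become $2z^{-2}\log z$, and $\frac12z^4\log z$ times the normal tail. The extremal martingales depend on $z$. Under $\cM_1$-convergence, no nontrivial bound holds uniformly over subordinators.
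\end{abstract}

\maketitle

\section{Introduction}

\citet{RV3} propose a central limit theorem for martingales $M_n$ whose compensators $A_n=\langle M_n\rangle$ converge only in law, in the $\cJ_1$-topology, to a possibly inhomogeneous L\'evy process $A$. Their main example is the gamma process. The proposed limit is $W\circ A$, with $W$ a Brownian motion independent of $A$, so that $M_n(1)/\sqrt{A_n(1)}$ would be asymptotically normal. Convergence in law, however, only makes the increments of $A$ independent of one another. It leaves them free to depend on the past of the martingale, and normality can fail even for conditionally Gaussian arrays with iid gamma variances.

We determine how much of the conclusion survives. Together, $\cJ_1$-convergence and independent increments give a tail bound for the studentized martingale which does not involve the law of $A$, provided $A(1)>0$. We construct martingales which attain this bound asymptotically, constant included, in four settings: with or without stationary increments, and with or without a sub-Gaussian assumption. The scale-free inequality of \citet{CQRZ} for arbitrary predictable variances necessarily deteriorates with the number of steps. Ours does not depend on that number.

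Section \ref{sec:main} contains the main results, along with examples in which no bound holds. Section \ref{sec:arrays} reviews earlier work and treats finite arrays. The tools for the upper bounds are in Appendix \ref{app:incr} and those for the lower bounds in Appendix \ref{app:constr}. The main results are proved in Appendix \ref{app:proofs}.

\section{Main results}\label{sec:main}

Martingales are real-valued, c\`adl\`ag, square integrable and started at $0$. Each has its own filtration, which satisfies the usual conditions. Time runs over $[0,1]$ unless stated otherwise. Put
\[
T(M)=M(1)/\langle M\rangle_1^{1/2},\qquad 0/0=0 .
\]
We call $M$ \emph{sub-Gaussian} if $\exp(\lambda M-\lambda^2\langle M\rangle/2)$ is a supermartingale for every real $\lambda$. Continuous martingales have this property, as do sums of Gaussian or Rademacher innovations with predictable weights. Throughout, $Z$ is a standard normal variable and $\varphi$ is its density.

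\subsection{Hypothesis and main results}

A \emph{clock} is a non-decreasing c\`adl\`ag process $A$ with independent increments and no fixed time of discontinuity, such that $A(0)=0$ and $A(1)>0$ almost surely. Let $\cI$ be the class of all clocks, and $\cS$ the class of those with stationary increments. The standard gamma process $\gamma$, for which $\gamma(t)\sim{\rm Gamma}(t,1)$, belongs to $\cS$.

\begin{hyp}\label{hyp:A}
The compensators $\langle M_n\rangle$ converge in law to a clock $A$, for the $\cJ_1$-topology on $D[0,1]$.
\end{hyp}

Nothing is assumed about the increments of $\langle M_n\rangle$ before the limit. For a clock $A$, set
\[
p_A(z)=\sup\ \limsup_{n\to\infty}P\{|T(M_n)|>z\},
\]
where the supremum is over all sequences satisfying Hypothesis \ref{hyp:A} with limit $A$. Define $q_A(z)$ in the same way, using only sub-Gaussian martingales.

\begin{thm}\label{thm:upper}
Let $A$ be a clock, $z\ge1$ and $m>1$. Put $\rho(m)=1+\log m$ if $A\in\cS$, and $\rho(m)=m$ otherwise. Then
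\begin{align}
p_A(z)&\le me^{1-m}+\frac{\rho(m)}{z^2},\label{eq:up1}\\
q_A(z)&\le me^{1-m}+\{1+\rho(m)\}\,\frac{z\varphi(z)\log(2ez^2)}{(1-e^{-z^2/8})^3}.\label{eq:up2}
\end{align}
In particular, $T(M_n)$ is tight under Hypothesis \ref{hyp:A}.
\end{thm}

The proof is in Appendix \ref{pf:upper}. Our main result, proved in Appendix \ref{pf:sharp}, shows that these bounds are asymptotically exact once $m$ is optimized.

\begin{thm}\label{thm:sharp}
As $z\to\infty$,
\begin{align}
\sup_{A\in\cS}p_A(z)\sim p_\gamma(z)&\sim\frac{\log\log z}{z^2},\label{eq:s1}\\
\sup_{A\in\cI}p_A(z)&\sim\frac{2\log z}{z^2},\label{eq:s2}\\
\sup_{A\in\cS}q_A(z)\sim q_\gamma(z)&\sim 2z^2(\log z)^2\,P(|Z|>z),\label{eq:s3}\\
\sup_{A\in\cI}q_A(z)&\sim \tfrac12z^4(\log z)\,P(|Z|>z).\label{eq:s4}
\end{align}
Each lower bound is obtained from a constant sequence $M_n=M$, depending on $z$, whose compensator is itself a strictly increasing clock with finite mean.
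\end{thm}

\begin{rem}
Informally, the factors in \eqref{eq:s3} and \eqref{eq:s4} arise as follows. Consider the jumps of $A$ which dwarf its whole past, and after which $A$ stalls with probability at least about $e^{-z^2/2}$. The gamma process has about $2\log z$ such jumps, and an inhomogeneous clock can have about $z^2/2$. After each of them, rare values of the martingale can steer the clock through a range of logarithmic length $2\log z$ without altering its law. Each unit of that length contributes $z^2/2$ times the normal tail.
\end{rem}

\subsection{Hypotheses under which no bound holds}

\citet{RV2} work with $\cM_1$-convergence of the compensators, and \citet{RV3} also allow the inverse of $A$, rather than $A$, to be an inhomogeneous L\'evy process. Neither variant admits a bound like Theorem \ref{thm:upper}, even for continuous martingales.

\begin{prop}\label{prop:none}
Fix $z>0$ and $\epsilon>0$.
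\begin{itemize}
\item[(a)] There are a clock $A\in\cS$ with finite mean and continuous martingales $M_n$ such that $P\{|T(M_n)|>z\}\ge1-\epsilon$ for all $n$, while $\langle M_n\rangle$ converges to $A$ in finite dimensional distributions, hence by monotonicity in the $\cM_1$-topology.
\item[(b)] There is a continuous martingale $M$ on $[0,\infty)$ with $P\{|T(M)|>z\}\ge1-\epsilon$, for which $\tau(u)=\inf\{t:\langle M\rangle_t>u\}$ is a finite inhomogeneous L\'evy process with $\tau(0)=0$.
\end{itemize}
\end{prop}

The proof is in Appendix \ref{pf:none}. The sequence $M/n$, with $M$ as in (b), shows that the condition $A(1)>0$ cannot be omitted either.

\begin{rem}\label{rem:RV}
Apart from positivity, our Hypothesis \ref{hyp:A} consists of conditions (b.i) and (e.i) of \citet[Hypothesis 2.1]{RV3}, restricted to $[0,1]$. Here and below, numbering refers to the version of June 2025.

We omit their condition (d), which reads $E\{A_n\circ\tau_n(s)\}\to s$ with $\tau_n$ the inverse of $A_n$, because it excludes every discontinuous limit. Indeed $A_n\circ\tau_n(s)\ge s$, so (d) gives $A_n\circ\tau_n(s)\to s$ in probability. The paths which jump from strictly below $s-\epsilon$ to strictly above $s+\epsilon$ form a $\cJ_1$-open set, which must then be null for $A$. Letting $s$ and $\epsilon$ run through the rationals shows that $A$ is continuous.

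Their Theorem 2.3 and Corollary 2.4 also need further assumptions when (d) holds. The compensated Poisson process and the martingale of Proposition \ref{prop:none}(b), taken as constant sequences, satisfy all of their Hypothesis 2.1, and neither has a normal $T(M)$. Our proofs use no result from that paper.
\end{rem}

\section{Discrete martingale arrays}\label{sec:arrays}

An \emph{array} of length $N$ is a sequence $X_1,\dots,X_N$ of square integrable martingale differences for a filtration $(\cG_k)$. Write
\[
\xi_k=E(X_k^2|\cG_{k-1}),\quad V_k=\sum_{i\le k}\xi_i,\quad S_k=\sum_{i\le k}X_i,\quad U_k=S_k/\sqrt{V_k}.
\]
We identify the array with the martingale $M(t)=S_{\lfloor Nt\rfloor}$, so that $T(M)=U_N$.

\subsection{Earlier work}

Asymptotic normality of $U_N$ is classical under a Lindeberg condition, nested filtrations, and convergence in probability of $V_N$ to a positive limit \citep[Chapter 3]{HH}. Examples showing that the law of a random limit is not enough go back to \citet{Dv}. The recent stable limit theorem of \citet{Br} allows jumps in the limiting martingale, but its compensators converge in probability to a continuous process.

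Without such assumptions one turns to self-normalized inequalities, many of which rest on the method of mixtures of \citet{RS}. Those of \citet{PKL} and \citet{BT} modify the denominator, or involve moments or the Laplace transform of the variance process. A scale-free bound was obtained by \citet{CQRZ}. For Rademacher innovations with weights that are arbitrary functions of the earlier signs, they prove $E\exp(U_N^2/4)\le e^{1/2}N$, and they note that $E(U_N^2)$ can be of order $\log N$. They also treat vector weights whose conditional laws have bounded densities with respect to a fixed measure. We instead constrain the joint law of the $\xi_k$ alone. In this respect our extremal problem resembles optimal stopping with a prescribed law for the stopping time \citep{BEES,BM}. We know of no earlier version of the bounds below.

Three classical ideas enter the proofs. Inequality \eqref{eq:HR} is of H\'ajek--R\'enyi type \citep{Chow}. Inequality \eqref{eq:mix} and Lemma \ref{lem:attempt} use mixtures of likelihood ratios, the latter in the manner of \citet{LS}. The first step of the procedure in Appendix \ref{app:attempt} is essentially the worst-case second-stage sample size of \citet{PH}.

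\subsection{Independent conditional variances}

The next result is proved in Appendix \ref{pf:arrays}.

\begin{cor}\label{cor:arrays}
Suppose that $\xi_1,\dots,\xi_N$ are mutually independent. Then $P(|U_N|>z)$ is at most the right side of \eqref{eq:up1}, and at most that of \eqref{eq:up2} if the array is sub-Gaussian. Here $\rho(m)=1+\log m$ if the $\xi_k$ are iid, and $\rho(m)=m$ otherwise.

The supremum of $P(|U_N|>z)$ over all $N$ and all arrays with iid, respectively independent, conditional variances has the asymptotics \eqref{eq:s1}, respectively \eqref{eq:s2}. For sub-Gaussian arrays it has the asymptotics \eqref{eq:s3}, respectively \eqref{eq:s4}, and the same is true for conditionally Gaussian arrays.
\end{cor}

\begin{exmp}
\citet[Example 3.4]{RV3} consider
\[
M_n(t)=\sum_{k\le nt}\xi_{n,k}^{1/2}Z_{n,k},
\]
where the $\xi_{n,k}$ are iid ${\rm Gamma}(1/n,1)$, the $Z_{n,k}$ are iid standard normal, and the two sequences are independent. Then $T(M_n)$ is exactly normal.

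Keep the laws of both sequences, but ask only that $Z_{n,k}$ be independent of $(\xi_{n,1},Z_{n,1},\dots,Z_{n,k-1},\xi_{n,k})$. The law of $\langle M_n\rangle$ is unchanged, so no hypothesis on that law can detect the difference. The extremal martingale for \eqref{eq:s3} is built on a grid of mesh $1/N$, with $N=N(z)$. Sampling it at the times $k/n$, for any multiple $n$ of $N$, gives an array of this form with
\[
P\{|T(M_n)|>z\}=\{2+o(1)\}\,z^2(\log z)^2\,P(|Z|>z),\qquad z\to\infty.
\]
By Corollary \ref{cor:arrays}, no other law of iid variances gives an asymptotically larger tail.
\end{exmp}

\appendix

\section{Non-decreasing functions and compensators}\label{app:incr}

For non-decreasing $a\in D[0,1]$ with $a(0)=0$, and for $x,y>0$, put
\[
g_a(y)=\sup\{a(t):t\le1,\ a(t)<y\},\qquad R_a(x)=\int_x^\infty g_a(y)\,y^{-2}\,dy .
\]
The function $g_a$ is non-decreasing and $g_a(y)\le y$.

\begin{lem}\label{lem:g}
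\begin{itemize}
\item[(a)] $R_a(x)=\int_{(0,1]}\{a(t)\vee x\}^{-1}da(t)$.
\item[(b)] For $\theta\ge1$,
\[
\int_x^\infty\min\{1,\theta g_a(y)/y\}\,\frac{dy}y\le(1+\log\theta)\{1+R_a(x)\}.
\]
\item[(c)] If $a_n\to a$ in the $\cJ_1$-topology, then $\limsup_n g_{a_n}(y)\le g_a(y+)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $g=g_a$. Part (a) follows from $g(y)=\int_{(0,1]}\I\{a(t)<y\}\,da(t)$ and Fubini's theorem.

For (b), note that $g(v)=g(y)$ whenever $g(y)<v\le y$. Integrating over $g(y)\vee(y/\theta)<v\le y$ gives
\[
\min\{1,\theta g(y)/y\}\le \frac{g(y)}y+\int_{y/\theta}^y g(v)\,v^{-2}\,dv .
\]
The integral of the right side against $dy/y$ over $(\theta x,\infty)$ is at most $(1+\log\theta)R_a(x)$. The interval $(x,\theta x]$ contributes at most $\log\theta$.

For (c), there are $\epsilon_n\to0$ such that every value of $a_n$ lies within $\epsilon_n$ of a value of $a$. Hence $g_{a_n}(y)\le g(y+\epsilon_n)+\epsilon_n$.
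\end{proof}

Part (c) fails for the $\cM_1$-topology, and it is the only place where $\cJ_1$ is needed.

\begin{lem}\label{lem:R}
Let $A$ be a clock, or the compensator of an array with independent conditional variances. For $m>1$ there is $x>0$ such that
\[
P\{0<A(1)<x\}\le me^{1-m}\quad\text{and}\quad E R_A(x)\le\rho(m).
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:impl}
P\{A(1)\le x\}>me^{1-m}\quad\Longrightarrow\quad ER_A(x)\le\rho(m).
\end{equation}
For an array, put $m'=\sum_kE\{1\wedge(\xi_k/x)\}$. Since $m^{-u}\le1-(1-1/m)(1\wedge u)$ for $u\ge0$, independence gives
\[
P(V_N\le x)\le m\prod_kE\bigl(m^{-\xi_k/x}\bigr)\le m\exp\{-(1-1/m)m'\}.
\]
The premise of \eqref{eq:impl} therefore forces $m'<m$. By Lemma \ref{lem:g}(a),
\[
ER_A(x)=\sum_kE\{\xi_k/(V_k\vee x)\}\le m'<m.
\]
If the $\xi_k$ are iid, the $k$th term is at most $m/N$, and it is at most $1/k$ by exchangeability. The sum is then at most $\int_0^1\min(m,1/t)\,dt=1+\log m$.

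For a clock, apply this to its increments on the grid of mesh $1/N$, for which $V_N=A(1)$. By right continuity, $\sum_k\xi_k/(V_k\vee x)\to R_A(x)$ as $N\to\infty$. Fatou's lemma gives \eqref{eq:impl}.

Let $x_*<\infty$ be the infimum of the $x>0$ satisfying the premise. If $x_*>0$, then $x=x_*$ has both required properties, the second by monotone convergence. If $x_*=0$, every small enough $x>0$ has them.
\end{proof}

\begin{lem}\label{lem:stop}
Let $M$ be a martingale, $A=\langle M\rangle$ and $y>0$. Then
\begin{equation}\label{eq:st1}
E\{M(1)^2;\,A(1)<y\}\le E g_A(y).
\end{equation}
If $M$ is sub-Gaussian, then for every $\lambda>0$,
\begin{equation}\label{eq:st2}
E\bigl[\{\cosh\lambda M(1)-1\}e^{-\lambda^2A(1)/2};\,A(1)<y\bigr]\le E\bigl\{1-e^{-\lambda^2g_A(y)/2}\bigr\}.
\end{equation}
\end{lem}

\begin{proof}
In the first case take $F=M^2$ and $f(a)=a$. In the second take $F=(\cosh\lambda M-1)e^{-\lambda^2A/2}$ and $f(a)=1-e^{-\lambda^2a/2}$. Then $F\ge0$, $f$ is increasing, and optional stopping gives $EF(\sigma)\le Ef\{A(\sigma)\}$ for stopping times $\sigma\le1$.

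Extend the processes as constants after time $1$. Since $A$ is predictable and right continuous, $\sigma_\infty=\inf\{t:A(t)\ge y\}$ is a positive predictable time. It is therefore the increasing limit of stopping times $\sigma_j<\sigma_\infty$ \citep[I.2.13 and I.2.15]{JS}. We always have $A(\sigma_j\wedge1)\le g_A(y)$. On $\{A(1)<y\}$ we have $\sigma_j\wedge1=1$ for large $j$. Apply Fatou's lemma to $F(\sigma_j\wedge1)$.
\end{proof}

\section{Martingales with a prescribed compensator}\label{app:constr}

Fix an integer $N$ and a strictly increasing clock $A$ with finite mean. Let $\mu_k$ be the law of $A(k/N)-A((k-1)/N)$. Fix also a centered L\'evy process $Y$ with $EY(1)^2=1$.

Let $P_0$ be the law under which $\xi_1,Z_1,\dots,\xi_N,Z_N$ are independent, $\xi_k\sim\mu_k$, and $Z_k$ is distributed as $Y(1)$. Put $\xi=(\xi_1,\dots,\xi_N)$ and $X_k=\xi_k^{1/2}Z_k$, and define $V_k$, $S_k$, $U_k$ as in Section \ref{sec:arrays}.

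\subsection{Completing a sampling rule}

A \emph{rule} is a sequence of non-negative Borel functions $r_k(\xi_1,Z_1,\dots,Z_{k-1},\xi_k)$ such that $\bar r_k:=\int r_k\,\mu_k(d\xi_k)\le1$. It describes the following procedure. At step $k$, quit with probability $1-\bar r_k$. Otherwise draw $\xi_k$ according to $r_k\,\mu_k(d\xi_k)$, and then draw $Z_k$ independently. We set $r_k=0$ on histories which the procedure cannot produce.

With $L_k=r_1\cdots r_k$, the probability that the procedure never quits and an event $F$ occurs is $E_0(L_N;F)$. The function $d_k=E_0(L_k|\xi)$ depends only on $\xi_1,\dots,\xi_k$. We call the rule \emph{admissible} if $d_k\le1$ for all $k$.

\begin{lem}\label{lem:complete}
For every admissible rule there is a probability $P\ge L_N\cdot P_0$ under which $\xi$ has law $\mu_1\otimes\dots\otimes\mu_N$, and each $Z_k$ is distributed as $Y(1)$ and is independent of $(\xi_1,Z_1,\dots,Z_{k-1},\xi_k)$.

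There is also a martingale $M$ such that $\langle M\rangle$ has the law of $A$ and $T(M)$ has the law of $U_N$ under $P$. If $Y$ is a Brownian motion, $M$ is sub-Gaussian.
\end{lem}

\begin{proof}
We use the trajectories that have quit to restore the law of $\xi$. Put
\[
\bar d_k=\int d_k\,\mu_k(d\xi_k)=E_0(L_{k-1}\bar r_k|\xi),\qquad s_k=\frac{1-d_k}{1-\bar d_k},
\]
with $s_k=1$ when $\bar d_k=1$. Then $s_k\ge0$ and $\int s_k\,\mu_k(d\xi_k)=1$. Define $L_0=1$, $C_0=0$ and
\[
C_k=\{C_{k-1}+L_{k-1}(1-\bar r_k)\}\,s_k\ge0.
\]
By induction, $E_0(C_k|\xi)=(1-\bar d_k)s_k=1-d_k$ almost surely. So $P=(L_N+C_N)\cdot P_0$ is a probability, and it gives $\xi$ the same law as $P_0$ does. Moreover
\[
\int(L_k+C_k)\,\mu_k(d\xi_k)=L_{k-1}+C_{k-1}.
\]
Hence the density of $P$ on $\sigma(\xi_1,Z_1,\dots,\xi_k,Z_k)$ is $L_k+C_k$. It does not involve $Z_k$, which proves the first assertion.

We build $M$ block by block. At time $t_k=(k-1)/N$, draw $\xi_k$ from its conditional law under $P$ given $(\xi_i,Z_i)_{i<k}$. Then draw the path $A(\cdot)-A(t_k)$ on $[t_k,t_{k+1}]$ from its conditional law given that its terminal value is $\xi_k$. Reveal both at time $t_k$. With a fresh copy $Y_k$ of $Y$, set
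\[
M(t)=M(t_k)+\xi_k^{1/2}\,Y_k\bigl(\{A(t)-A(t_k)\}/\xi_k\bigr),\qquad t_k\le t\le t_{k+1},
\]
and $Z_k=Y_k(1)$. The sequence $(\xi_k,Z_k)_{k\le N}$ has law $P$, so $A$ has the required law. In the augmented filtration generated by $M$ and the revealed blocks, $A$ is predictable, and $M$ and $M^2-A$ are martingales. If $Y$ is Brownian, so is $\exp(\lambda M-\lambda^2A/2)$. Finally $T(M)=U_N$.
\end{proof}

\subsection{Good indices}

From now on $\Lambda$ is a large integer, $N=\Lambda^2$ and $\delta=\Lambda^{-3}$.

\begin{defn}
The index $k$ is \emph{good} if all of the following hold:
\begin{itemize}
\item[(G1)] $k\le N-\Lambda$ and $V_{k-1}\le\delta V_k$;
\item[(G2)] $P_0(V_N-V_k\le\delta V_k\,|\,V_k)\ge e^{-\Lambda}$;
\item[(G3)] $\mu_i(dv)\ge\Lambda^{-6}\,dv/v$ on $[\delta V_k,V_k/\delta]$, for every $i>k$.
\end{itemize}
This depends only on $\xi_1,\dots,\xi_k$. Write $\nu_\Lambda(A)=\sum_kP_0(k\text{ is good})$.
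\end{defn}

If $k$ is good and $j\ge k$, a rule may \emph{freeze} after step $j$. This means that it draws $\xi_{j+1},\dots,\xi_N$ from their product law conditioned on $V_N-V_j\le\delta V_k$. The corresponding $r_i$ are ratios of successive conditional probabilities of that event. By (G2), every product $r_{j+1}\cdots r_i$ is at most $e^\Lambda$.

\begin{lem}\label{lem:count}
As $\Lambda\to\infty$, $\nu_\Lambda(\gamma)\ge\{1-o(1)\}\log\Lambda$. There are strictly increasing clocks $A^\Lambda$ with finite mean such that $\nu_\Lambda(A^\Lambda)\ge\{1-o(1)\}\Lambda$.
\end{lem}

\begin{proof}
For $\gamma$, consider the indices $k$ for which $t=k/N$ lies in $[\Lambda^{-1}\log\Lambda,(\log\Lambda)^{-2}]$. All estimates below are uniform in these $k$, and $\delta^t\to1$.

Suppose that $e^{-\Lambda/2}\le V_k\le\delta$. Since $V_N-V_k$ is stochastically smaller than a standard exponential variable, the probability in (G2) is at least $\delta e^{-\Lambda/2}/2\ge e^{-\Lambda}$. The interval in (G3) lies in $[e^{-\Lambda},1]$, where the ${\rm Gamma}(1/N,1)$ density is at least $e^{-2}/(Nv)$. So (G2) and (G3) hold. This range of $V_k$ has probability tending to $1$, because
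\[
P_0(V_k\le\delta)\ge e^{-\delta}\delta^t,\qquad P_0(V_k<e^{-\Lambda/2})\le2e^{-\Lambda t/2}\le2\Lambda^{-1/2}.
\]
The ratio $V_{k-1}/V_k$ is independent of $V_k$ and has the ${\rm Beta}(a,b)$ law, with $a=(k-1)/N$ and $b=1/N$. Bounding $(1-u)^{b-1}$ below by $1$ in its density gives
\[
P_0(V_{k-1}\le\delta V_k)\ge\delta^a\,\frac b{a+b}\,\frac{\Gamma(1+a+b)}{\Gamma(1+a)\Gamma(1+b)}=\frac{1+o(1)}k .
\]
The sum of $1/k$ over $\Lambda\log\Lambda\le k\le\Lambda^2/(\log\Lambda)^2$ is asymptotic to $\log\Lambda$. This proves the first claim.

For the second, put $K=\Lambda^5$. Let $A^\Lambda$ have unit drift and two independent Poisson streams of jumps. The first has rate $\Lambda-1$, and a jump at time $t$ has size $K^{\lceil Nt\rceil}$. The second has rate $1/\Lambda$, and its sizes are iid with density proportional to $1/v$ on $[1,K^{N+1}]$.

Fix $k\le N-\Lambda$. Consider the event that the second stream is empty, while the first has exactly one jump in block $k$ and at most $2\Lambda$ earlier jumps. Its probability is $\{1-o(1)\}\Lambda/N$, uniformly in $k$. On this event
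\[
V_{k-1}\le3\Lambda K^{k-1}\le\delta K^k,\qquad K^k\le V_k\le2K^k,
\]
so (G1) holds. With probability at least $e^{-\Lambda}$ there is no jump after block $k$, and then $V_N-V_k\le1\le\delta V_k$. This gives (G2). Finally $[\delta V_k,V_k/\delta]\subset[2,K^{N+1}]$. On the latter interval, the case where block $i$ has just one jump, from the second stream, gives
\[
\mu_i(dv)\ge\frac{e^{-1}}{\Lambda N(N+1)\log K}\,\frac{dv}v\ge\Lambda^{-6}\,\frac{dv}v .
\]
So $k$ is good on the event, and we sum over $k$.
\end{proof}

\subsection{Reaching a high level}\label{app:attempt}

Here $Y$ is a Brownian motion and $z$ is large. Put
\[
\ell=\log z,\quad \eta=\ell^{-4},\quad h=(z\ell)^{-2},\quad J=\lceil4\eta/h\rceil=\lceil4z^2/\ell^2\rceil,\quad z'=z+z^{-2}.
\]
To draw \emph{near} $v$ means to draw from the density $u\mapsto z/u$ on $[v,ve^{1/z}]$. When $\ell^5\le|U_k|\le z/2$, an \emph{attempt} launched at $k$ proceeds as follows.
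\begin{enumerate}
\item Draw $\xi_{k+1}$ near $V_k\{(1-\eta)^2z^2/U_k^2-1\}$. The attempt fails unless $(1-2\eta)z\le|U_{k+1}|\le z$.
\item Draw $\xi_{k+2},\xi_{k+3},\dots$ near $hV_{k+1}$. The attempt succeeds as soon as $|U_j|\ge z'$. It fails if this has not happened after $J$ such draws.
\end{enumerate}
All the variances drawn lie in $[hV_k,z^2V_k]$. By scaling, the conditional probability of success is a function $\psi(U_k)$ of $U_k$ alone.

\begin{lem}\label{lem:attempt}
As $z\to\infty$,
\[
\pi(z):=\int_{\ell^5\le|u|\le z/2}\psi(u)\varphi(u)\,du\ \ge\ \{2-o(1)\}\,z\varphi(z)\log z .
\]
\end{lem}

\begin{proof}
Relabel the launch index as $0$ and take $V_0=1$. Let $Q_\lambda$ be the law under which the variances are chosen as above, but
\[
S_0=\lambda+G_0,\qquad S_i-S_{i-1}=\lambda\xi_i+\xi_i^{1/2}G_i,
\]
with fresh standard normal variables $G_i$. Put $z''=z+\ell^{-1/4}/z$. Let $F$ be the event that $\ell^5\le|U_0|\le z/2$ and the attempt succeeds with terminal value $U\in[z',z'']$. By symmetry, $\pi(z)\ge2Q_0(F)$.

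We claim that $Q_\lambda(F)\to1$ uniformly for $2\ell^5\le\lambda\le z/3$. For this purpose make all $J$ draws of step (2), whatever their outcome. Their sum is at most $2JhV_1\le V_1$. By a union bound and Kolmogorov's inequality, with probability tending to $1$,
\[
\max_{0\le i\le J+1}|G_i|\le3\sqrt\ell,\qquad \max_{2\le j\le J+1}\Bigl|\sum_{i=2}^j\xi_i^{1/2}G_i\Bigr|\le\sqrt{\ell V_1}.
\]
On this event $U_0=\lambda\{1+O(\ell^{-9/2})\}=\lambda\{1+o(\eta)\}$, which lies in $[\ell^5,z/2]$. The choice of $\xi_1$ then gives
\[
\lambda\sqrt{V_1}=z\{1-\eta+o(\eta)\}.
\]
Also $U_j=\lambda\sqrt{V_j}+O(\sqrt\ell)>0$ for $1\le j\le J+1$. So $U_1$ passes the test of step (1). Since $V_{J+1}\ge(1+4\eta)V_1$, we have $U_{J+1}\ge z\{1+\eta+o(\eta)\}>z'$, and the attempt succeeds. For $j\ge2$,
\[
U_j-U_{j-1}\le\frac{\lambda\xi_j+\xi_j^{1/2}|G_j|}{\sqrt{V_1}}\le2hz+3\sqrt{2h\ell}=O(\ell^{-1/2}/z).
\]
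The terminal value is therefore at most $z''$, which proves the claim.

If $S$ and $V$ denote the terminal sums, then $Q_\lambda(F)=E_{Q_0}(e^{\lambda S-\lambda^2V/2};F)$. Integrate against $d\lambda/\lambda$ over $[2\ell^5,z/3]$ and substitute $s=\lambda\sqrt V\ge1$. This gives
\[
\{1-o(1)\}\log z\le Q_0(F)\int_1^\infty e^{sz''-s^2/2}\,\frac{ds}s=\frac{Q_0(F)}{\varphi(z'')}\int_1^\infty\varphi(s-z'')\,\frac{ds}s .
\]
The last integral is asymptotic to $1/z$, and $\varphi(z'')\sim\varphi(z)$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Pass to a subsequence along which $P\{|T(M_n)|>z\}$ tends to its upper limit and $(T(M_n),\langle M_n\rangle_1)$ converges in law in $[-\infty,\infty]\times[0,\infty)$. Call the limit $(T,V)$. Then $V$ has the law of $A(1)$.

Apply Lemma \ref{lem:stop} to $M_n$. The left sides are expectations of non-negative lower semicontinuous functions of $(T(M_n),\langle M_n\rangle_1)$, which we take to vanish unless the second coordinate lies in $(0,y)$. On the right sides use Skorohod's representation, Lemma \ref{lem:g}(c) and the bound $g_a(y)\le y$. We get
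\begin{equation}\label{eq:l1}
E(T^2V;\,0<V<y)\le Eg_A(y+)
\end{equation}
and, in the sub-Gaussian case,
\begin{equation}\label{eq:l2}
E\bigl[\{\cosh(\lambda T\sqrt V)-1\}e^{-\lambda^2V/2};\,0<V<y\bigr]\le E\min\{1,\lambda^2g_A(y+)/2\}.
\end{equation}
In integrals over $y$ we may replace $g_A(y+)$ by $g_A(y)$.

Take $x$ from Lemma \ref{lem:R}. Since $V>0$ almost surely, the upper limit we want is at most
\begin{equation}\label{eq:split}
P(|T|\ge z)\le me^{1-m}+P(|T|\ge z,\ V\ge x).
\end{equation}
Integrating \eqref{eq:l1} against $y^{-2}dy$ over $(x,\infty)$ gives
\begin{equation}\label{eq:HR}
E(T^2;\,V\ge x)\le ER_A(x)\le\rho(m).
\end{equation}
Markov's inequality and \eqref{eq:split} now give \eqref{eq:up1}. Tightness follows on taking $m=z\to\infty$.

Next put $\lambda=2z/\sqrt y$ in \eqref{eq:l2} and integrate against $dy/y$ over $(x,\infty)$. Substitute $s=2z\sqrt{V/y}$ on the left, and use Lemma \ref{lem:g}(b) with $\theta=2z^2$ on the right. This gives
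\begin{equation}\label{eq:mix}
E\{H(T);\,V\ge x\}\le\{1+\rho(m)\}\log(2ez^2),
\end{equation}
where
\[
H(u)=2\int_0^{2z}(\cosh su-1)\,e^{-s^2/2}\,\frac{ds}s .
\]
The function $H$ is non-negative and increasing in $|u|$. Using $2(\cosh sz-1)=e^{sz}(1-e^{-sz})^2$, the convexity of $1/s$, and $P(|Z|>z/2)\le e^{-z^2/8}$, we find
\[
H(z)\ge\frac{(1-e^{-z^2/2})^2}{\varphi(z)}\int_{z/2}^{3z/2}\varphi(s-z)\,\frac{ds}s\ge\frac{(1-e^{-z^2/8})^3}{z\varphi(z)} .
\]
Markov's inequality and \eqref{eq:split} give \eqref{eq:up2}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

Write $\ell=\log z$ and recall that $P(|Z|>z)\sim2\varphi(z)/z$.

\smallskip
\emph{Upper bounds.} In \eqref{eq:up1} take $m=2\ell+2\log\ell$, so that $me^{1-m}=o(z^{-2})$. This gives the upper bounds in \eqref{eq:s1} and \eqref{eq:s2}. In \eqref{eq:up2} take $m=z^2/2+2\ell$, so that $me^{1-m}=O\{\varphi(z)\}$. The bound is then asymptotic to $4z\varphi(z)\ell^2$ on $\cS$, and to $z^3\varphi(z)\ell$ in general. These are the right sides of \eqref{eq:s3} and \eqref{eq:s4}.

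For the lower bounds, let $A$ be $\gamma$ or the clock $A^\Lambda$ of Lemma \ref{lem:count}. By Lemma \ref{lem:complete}, it suffices to find admissible rules for which $E_0(L_N;|U_N|>z)$ is large enough.

\smallskip
\emph{Lower bounds in \eqref{eq:s1} and \eqref{eq:s2}.} Take $\Lambda=\lfloor2\ell-\sqrt\ell\rfloor$ and $\zeta=z/(1-2\delta)$. Let $Y$ be the symmetric compound Poisson process with jumps $\pm\zeta$ and total rate $\zeta^{-2}$.

The rule quits at the start with probability $1/\ell$. Otherwise it draws each $\xi_k$ from $\mu_k$, up to the first good $k$ with $Z_k\ne0$, and then freezes. If there is no such $k<j$, then $L_j=1-1/\ell$. Otherwise $L_j\le e^\Lambda$ and some $Z_k$ is non-zero. Hence, for large $z$,
\[
d_j\le1-1/\ell+Ne^\Lambda\zeta^{-2}\le1-1/\ell+4\ell^2e^{-\sqrt\ell}\le1,
\]
and the rule is admissible.

Suppose that the rule does not quit, that $k$ is good, that $|Z_k|=\zeta$, and that $Z_i=0$ for all $i\ne k$. Then
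\[
|U_N|=\zeta\sqrt{\xi_k/V_N}\ge\zeta\sqrt{(1-\delta)/(1+\delta)}>z.
\]
These events are disjoint for different $k$, so
\[
E_0(L_N;|U_N|>z)\ge(1-1/\ell)\,\zeta^{-2}e^{-N/\zeta^2}\,\nu_\Lambda(A)=\{1-o(1)\}\,z^{-2}\nu_\Lambda(A).
\]
Since $\log\Lambda\sim\log\log z$ and $\Lambda\sim2\log z$, Lemma \ref{lem:count} gives both bounds.

\smallskip
\emph{Lower bounds in \eqref{eq:s3} and \eqref{eq:s4}.} Let $Y$ be a Brownian motion, keep the notation of Appendix \ref{app:attempt}, and take
\[
\Lambda=\lfloor(1-\ell^{-1/2})z^2/2\rfloor,
\]
so that $\delta=O(z^{-6})$. The rule quits at the start with probability $1/\ell$. Otherwise it draws each $\xi_k$ from $\mu_k$, up to the first good index $\kappa$ with $\ell^5\le|U_\kappa|\le z/2$, where it launches an attempt. It quits if the attempt fails and freezes if it succeeds. Put $\kappa=\infty$ if there is no launch.

There are enough steps for the attempt, by (G1) and $J+2\le\Lambda$. We also have $[hV_\kappa,z^2V_\kappa]\subset[\delta V_\kappa,V_\kappa/\delta]$. By (G3), each draw of the attempt therefore has a density $r_i\le z\Lambda^6\le z^{13}$ with respect to $\mu_i$. Thus
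\[
L_j\le\begin{cases}
1-1/\ell,&\kappa\ge j,\\
z^{13}\,\I\{|U_{j-1}|\ge\ell^5\},&\kappa=j-1,\\
z^{13(J+1)}e^{\Lambda}\,\I\{|U_{\kappa+1}|\ge(1-2\eta)z\},&\kappa\le j-2.
\end{cases}
\]
Under $P_0$, given $\xi$, every $U_k$ is standard normal. Consequently
\[
d_j\le1-\frac1\ell+z^{13}e^{-\ell^{10}/2}+N\exp\Bigl\{13(J+1)\ell+\Lambda-\frac{(1-2\eta)^2z^2}2\Bigr\}.
\]
The last exponent is $-z^2/(2\sqrt\ell)+O(z^2/\ell)$. So the rule is admissible for large $z$.

We now estimate its chance of success. Under $P_0$, condition on values of $\xi_1,\dots,\xi_k$ for which $k$ is good, and on $U_k=u$ with $\ell^5\le|u|\le z/2$. Each $U_i$ with $i<k$ is then normal, with variance at most $1$ and mean $u\sqrt{V_i/V_k}$. By (G1), this mean is at most $z\sqrt\delta\le1$ in absolute value. The conditional probability of a launch before $k$ is therefore at most $Ne^{-(\ell^5-1)^2/2}=o(1)$. Hence the rule launches at $k$ and succeeds with probability at least
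\[
\{1-o(1)\}\,P_0(k\text{ is good})\,\pi(z),
\]
uniformly in $k$.

After a success at step $j$, freezing ensures that $V_N-V_j\le\delta V_j$. By Chebyshev's inequality, $|S_N-S_j|\le\frac12z^{-2}\sqrt{V_j}$ with conditional probability at least $1-4\delta z^4=1-o(1)$. In that case $|U_N|\ge(z+\frac12z^{-2})/\sqrt{1+\delta}>z$. Summing over $k$ and using Lemma \ref{lem:attempt},
\[
E_0(L_N;|U_N|>z)\ge\{2-o(1)\}\,z\varphi(z)\,\ell\,\nu_\Lambda(A).
\]
Now $\log\Lambda\sim2\ell$ and $\Lambda\sim z^2/2$. By Lemma \ref{lem:count}, the right side is at least $\{4-o(1)\}z\varphi(z)\ell^2$ for $\gamma$, and at least $\{1-o(1)\}z^3\varphi(z)\ell$ for $A^\Lambda$. These match the upper bounds. \qed

\subsection{Proof of Proposition \ref{prop:none}}\label{pf:none}

Let $B$ be a Brownian motion.

(a) Put $\sigma=c\wedge\inf\{u\ge1:|B(u)|\ge(z+1)\sqrt u\}$. By the law of the iterated logarithm, we can fix $c\ge1$ so that $P\{|B(\sigma)|\ge(z+1)\sqrt\sigma\}\ge1-\epsilon/2$. Take independent copies $(B_k,\sigma_k)$ of $(B,\sigma)$. Independently of these, take iid ${\rm Gamma}(\alpha/n,1)$ variables $\beta_1,\dots,\beta_n$, revealed at time $0$. For $(k-1)/n\le t\le k/n$, set
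\[
M_n(t)=M_n\bigl((k-1)/n\bigr)+\beta_k^{1/2}B_k\bigl(\sigma_k\wedge c(nt-k+1)\bigr).
\]
This is a continuous martingale. Its compensator has iid block increments $\beta_k\sigma_k$, with Laplace transform
\[
E(1+s\sigma)^{-\alpha/n}=1-\frac\alpha n\,E\log(1+s\sigma)+O(n^{-2}).
\]
So $\langle M_n\rangle$ converges in finite dimensional distributions to the subordinator $A$ with Laplace exponent $\alpha E\log(1+s\sigma)$. This exponent is unbounded, so $A(1)>0$ almost surely. Also $EA(1)\le\alpha c$.

Put $w_k=\beta_k/\sum_i\beta_i$, and let $*$ be the index of the largest weight. The weights are Dirichlet distributed, so
\[
Ew_*\ge E\sum_kw_k^2=\frac{1+\alpha/n}{1+\alpha}\ge1-\alpha .
\]
We have $T(M_n)=\sum_kw_k^{1/2}B_k(\sigma_k)\big/\bigl(\sum_kw_k\sigma_k\bigr)^{1/2}$, with
\[
E\Bigl\{\sum_kw_k^{1/2}B_k(\sigma_k)-B_*(\sigma_*)\Bigr\}^2\le2c\alpha,\qquad E\Bigl|\sum_kw_k\sigma_k-\sigma_*\Bigr|\le c\alpha .
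\]
All $\sigma_k$ are at least $1$, and $(B_*,\sigma_*)$ has the law of $(B,\sigma)$. Hence $T(M_n)-B_*(\sigma_*)/\sqrt{\sigma_*}\to0$ in probability as $\alpha\to0$, uniformly in $n$. A small $\alpha$ proves (a).

(b) Now put $\sigma=\inf\{u\ge u_0:|B(u)|=(z+1)\sqrt u\}$. The ratio $\sigma/u_0$ is almost surely finite and its law does not depend on $u_0$. So we can fix $u_0>0$ with $P(\sigma\le1)\ge1-\epsilon$. The law of $\sigma$ has no atom, and $P(\sigma>1)>0$.

Let $\Pi'$ be a Poisson process on $[0,1]$, independent of $B$, with mean function $-\log P(\sigma>u)$. Let $\Pi$ consist of $\sigma$, if $\sigma\le1$, together with the points of $\Pi'$ after $\sigma$. By the strong Markov property at the first point, $\Pi$ has the same law as $\Pi'$. Thus $\tau(u)=u+\Pi([0,u])$ is an inhomogeneous L\'evy process with $\tau(0)=0$.

Its inverse $A(t)=\inf\{u:\tau(u)>t\}$ is continuous and satisfies $A(t)\le t$. Each $A(t)$ is a stopping time for the filtration of $B$ enlarged by $\Pi'$. So $M=B\circ A$ is a continuous martingale with compensator $A$. Since $A(1)=\sigma\wedge1$, we have $|T(M)|=z+1$ on $\{\sigma\le1\}$. \qed

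\subsection{Proof of Corollary \ref{cor:arrays}}\label{pf:arrays}

Take $(T,V)=(U_N,V_N)$ and $A(t)=V_{\lfloor Nt\rfloor}$. Lemma \ref{lem:stop} gives \eqref{eq:l1} and \eqref{eq:l2} directly, and Lemma \ref{lem:R} covers arrays. Inequality \eqref{eq:split} holds because $U_N=0$ when $V_N=0$. The rest of Appendix \ref{pf:upper} and the choices of $m$ in Appendix \ref{pf:sharp} apply unchanged.

For the lower bounds, apply the first part of Lemma \ref{lem:complete} to the rules of Appendix \ref{pf:sharp}. Under $P$, the $X_k=\xi_k^{1/2}Z_k$ form an array for $\cG_{k-1}=\sigma(\xi_1,Z_1,\dots,Z_{k-1},\xi_k)$. Its conditional variances $\xi_k$ are independent, and they are iid when $A=\gamma$. The array is conditionally Gaussian when $Y$ is Brownian. \qed

\begin{thebibliography}{99}

\bibitem[Bayraktar and Miller(2019)]{BM}
Bayraktar, E. and Miller, C.~W. (2019). Distribution-constrained optimal stopping. \emph{Math. Finance}, 29:368--406.

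\bibitem[Beiglb\"ock et~al.(2018)]{BEES}
Beiglb\"ock, M., Eder, M., Elgert, C., and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. \emph{Probab. Theory Related Fields}, 172:71--101.

\bibitem[Bercu and Touati(2008)]{BT}
Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18:1848--1869.

\bibitem[Brutsche(2026)]{Br}
Brutsche, J. (2026). Stable convergence of partial sum processes towards discontinuous limits. arXiv:2608.12740.

\bibitem[Chen et~al.(2026)]{CQRZ}
Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

\bibitem[Chow(1960)]{Chow}
Chow, Y.~S. (1960). A martingale inequality and the law of large numbers. \emph{Proc. Amer. Math. Soc.}, 11:107--111.

\bibitem[de~la Pe\~na et~al.(2004)]{PKL}
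de~la Pe\~na, V.~H., Klass, M.~J., and Lai, T.~L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32:1902--1933.

\bibitem[Dvoretzky(1972)]{Dv}
Dvoretzky, A. (1972). Asymptotic normality for sums of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume~2, pages 513--535.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Jacod and Shiryaev(2003)]{JS}
Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic Processes}. Springer, second edition.

\bibitem[Lai and Siegmund(1977)]{LS}
Lai, T.~L. and Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. \emph{Ann. Statist.}, 5:946--954.

\bibitem[Proschan and Hunsberger(1995)]{PH}
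Proschan, M.~A. and Hunsberger, S.~A. (1995). Designed extension of studies based on conditional power. \emph{Biometrics}, 51:1315--1324.

\bibitem[R\'emillard and Vaillancourt(2023)]{RV2}
R\'emillard, B. and Vaillancourt, J. (2023). Central limit theorems for martingales-II: convergence in the weak dual topology. arXiv:2304.04887.

\bibitem[R\'emillard and Vaillancourt(2025)]{RV3}
R\'emillard, B. and Vaillancourt, J. (2025). Central limit theorems for martingales-III: discontinuous compensators. arXiv:2506.22354.

\bibitem[Robbins and Siegmund(1970)]{RS}
Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429.

\end{thebibliography}

\end{document}
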